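# Learning Top-Down Tree Transducers beyond Regular Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boiret, Lemay and Niehren showed how to learn a deterministic top-down tree transducer (DTop) whose domain is regular and is given to the learner. We remove both assumptions. For an arbitrary domain, let $\rho(\ell)$ be the number of its residuals by paths of length at most $\ell$. We present a polynomial-time learner that knows nothing about the domain. It is correct on all inputs up to size $\ell$ once its sample contains a characteristic set, whose number of examples is polynomial in the size of the target, in $\ell$ and in $\rho(\ell)$. If $\rho$ is bounded, it identifies the whole transformation in the limit. A query version satisfies similar bounds. Its hypotheses are not DTops, but finite sets of local equations evaluated by unification.

We show that $\rho$ is polynomial for every fixed path-closed schema with arbitrary relational integrity constraints invariant under renaming of values, such as keys, foreign keys and functional dependencies. Two lower bounds delimit the result. Learners restricted to DTop hypotheses need exponentially many queries, already on regular domains. Under standard cryptographic assumptions, targets with regular look-ahead cannot be learned in polynomial time in the presence of a single key constraint.

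**Keywords:** Tree Transducers, Integrity Constraints, Residuals, Query Learning, Identification in the Limit

## 1. Introduction

XML and JSON documents are routinely converted from one schema to another, and it is natural to try to infer such conversions from examples. The examples that a user can supply are valid documents. Validity, however, is rarely a finite-state property. Identifiers must be unique, references must resolve, and some fields are copies or functions of others. A learner has to work inside this set of documents, often without a description of it.

Transducer inference has moved towards richer domains in several steps. The Ostia algorithm learns total subsequential functions (Oncina et al., 1993), and Oncina and Varó (1996) added a given regular domain. Lemay et al. (2010) learn deterministic top-down tree transducers (DTops) on a given path-closed regular domain, using the normal form of Engelfriet et al. (2009). Boiret et al. (2016) reach all regular domains.

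The difficulty in the last step is *redundancy*: one piece of output may be computable from several parts of the input. Boiret et al. overcome it by a Myhill-Nerode type theorem, which rests on the fact that disjoint subtrees in a regular domain share only a bounded amount of information. Accordingly, they replace the URLs of their motivating example by finitely many symbols. With actual data values the theorem fails, as we show below. They also ask about learning from queries, and about targets with regular look-ahead.

In this paper, the domain $D$ is an arbitrary set of trees, possibly undecidable. It enters our bounds through the number $\rho_D(\ell)$ of its residuals by paths of length at most $\ell$. For a target DTop of size $n$, we prove the following.

- **Learning from queries** (Theorem 11). A learner that does not know $D$ asks a number of queries polynomial in $n$, $\ell$ and $\rho_D(\ell)$, where $\ell$ bounds the input size of the counterexamples received so far. It stops if $\rho_D$ is bounded. Besides equivalence queries it uses *completion queries*, which request an example having a given subtree at a given path.
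- **Learning from examples** (Theorem 16). Without queries, a characteristic sample with polynomially many examples, in the same parameters, ensures correctness up to input size $\ell$.
- **Applications** (Corollaries 14 and 15). These bounds are polynomial in $n$ and $\ell$ for every fixed path-closed schema with any relational constraint invariant under renaming of values. We also obtain exact learning, from ordinary membership and equivalence queries, of total DTops with non-nested calls to built-in functions such as sorting.
- **Lower bounds** (Theorems 17 and 18). With DTop hypotheses, exponentially many queries are needed even on a known regular domain, and exponentially many examples on an unknown one. Targets with regular look-ahead are cryptographically hard to learn under one key constraint.

Unlike the algorithm of Boiret et al., ours does not return a DTop, and Theorem 17 shows that this is unavoidable. Like them, we count examples without bounding their size. Their count depends on the number of residuals of the transformation, which is infinite in our running example. Ours depends on $\ell$ instead.

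The loop of our algorithm follows a classical scheme: take candidate states from counterexamples, and delete rules that queries prove wrong. It goes back to Shapiro (1983), and was used by Ishizaka (1990) for simple deterministic grammars and by Yokomori (1994) for finite automata. We add two ingredients. First, progress is measured only on the states that the target really uses, so that redundant sources of information may behave arbitrarily. Second, hypotheses are evaluated by unification. This lets us isolate one unexplained branch of an output that may be exponentially large.

### Running Example

A *value* is a word over $\{a,b\}$, represented as a monadic tree that ends in a constant $\dashv$. An article $art(w^R,w)$ consists of a name $w$ and an identifier, which is the reversed name. A catalogue is a list $cons(s_1,cons(s_2,\dots nil))$ of articles with pairwise distinct names. Let $D_{cat}$ be the set of catalogues, and let $\tau_{cat}$ map a catalogue to the list of its names.

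The domain is not regular. Each name is determined by the identifier, but a DTop can only obtain it from the second field.

## 2. Top-Down Tree Transducers

We mostly use the notation of Boiret et al. (2016). Fix finite ranked alphabets $F$ and $G$, with sets of trees $\mathcal T_F$ and $\mathcal T_G$. The size $|s|$ of a tree is its number of nodes.

A *path* is a word of steps $fi$, where $1\le i\le \mathrm{rank}(f)$, and its length is its number of steps. The step $fi$ leads from a node labeled $f$ to its $i$-th child. We write $s\models u$ if the path $u$ can be followed from the root of $s$, and $u^{-1}s$ for the subtree reached. The *residual* of $D\subseteq\mathcal T_F$ by $u$ is
$$u^{-1}D=\{u^{-1}s\mid s\in D,\ s\models u\}.$$
Note that $(uu')^{-1}D=u'^{-1}(u^{-1}D)$.

**Definition 1** A DTop is a tuple $M=(Q,F,G,ax,rhs)$ with a finite set of states $Q$. The axiom $ax$ is a tree over $G$ whose leaves may be calls $q\langle x_0\rangle$. For $f$ of rank $k$, $rhs(q,f)$ is either undefined or a tree over $G$ whose leaves may be calls $q'\langle x_i\rangle$ with $1\le i\le k$.

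Each state defines a partial function by
$$M_q(f(t_1,\dots,t_k))=rhs(q,f)[q'\langle x_i\rangle\leftarrow M_{q'}(t_i)],$$
and $M$ maps $s$ to $ax[q\langle x_0\rangle\leftarrow M_q(s)]$.

We assume that $ax=q_0\langle x_0\rangle$, where $q_0$ occurs in no right-hand side. To achieve this, add a state $q_0$ with $rhs(q_0,f)=ax[q\langle x_0\rangle\leftarrow rhs(q,f)]$, at a quadratic cost in size. The *size* $n$ of $M$ is then the total number of nodes in its right-hand sides.

**Definition 2** A DTopI is a pair $(M,D)$, where $D$ is any set of trees on which the DTop $M$ is defined. Its transformation $\tau$ is the restriction of $M$ to $D$. An *example* is a pair $(s,\tau(s))$ with $s\in D$, and a *sample* is a finite set of examples.

The tree $\tau(s)$ may be exponentially larger than $s$, but it has a directed acyclic graph (DAG) representation of size $O(n|s|)$. Outputs may be given in this form throughout. Following a path and testing equality take polynomial time on DAGs.

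**Example 1** The transformation $\tau_{cat}$ is defined by the rules below. The state $q_{id}$ copies a value, and $q_0$ has the same rules as $q_{ls}$.
$$q_{ls}(cons(x_1,x_2))\to cons(q_1\langle x_1\rangle,q_{ls}\langle x_2\rangle)\qquad q_{ls}(nil)\to nil\qquad q_1(art(x_1,x_2))\to q_{id}\langle x_2\rangle$$

## 3. Syntactic Alignments and Traces

Fix a DTopI $(M,D)$ with transformation $\tau$. The following definition and lemma are from Boiret et al. (2016). They do not depend on regularity.

**Definition 3** The relations $\sim_q$ are the least ones such that $\varepsilon\sim_{q_0}\varepsilon$, and such that $u\sim_q v$ and $w^{-1}rhs(q,f)=q'\langle x_i\rangle$ imply $u\,fi\sim_{q'}vw$.

**Lemma 4** *If $u\sim_q v$, $s\in D$ and $s\models u$, then $\tau(s)\models v$ and $v^{-1}\tau(s)=M_q(u^{-1}s)$.*

**Proof** We use induction on the definition. The base case is $\tau(s)=M_{q_0}(s)$. If $w^{-1}rhs(q,f)=q'\langle x_i\rangle$, then the subtree of $M_q(f(t_1,\dots,t_k))$ at $w$ is $M_{q'}(t_i)$, which gives the inductive step. ■

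Each branch of the output is produced along a single branch of the input.

**Lemma 5** *Let $s\in D$, and let $v$ be a path to a leaf $c$ of $\tau(s)$. There is a sequence of tuples $(u_k,v_k,q_k,f_k,w_k)$, for $0\le k\le m$ with $m<|s|$, that starts with $u_0=v_0=\varepsilon$ and the initial state $q_0$, and such that:*

1. *$u_k\sim_{q_k}v_k$, and $u_k^{-1}s$ has root $f_k$.*
2. *For $k<m$ there is an index $i_k$ with $w_k^{-1}rhs(q_k,f_k)=q_{k+1}\langle x_{i_k}\rangle$, $u_{k+1}=u_kf_ki_k$ and $v_{k+1}=v_kw_k$.*
3. *$w_m^{-1}rhs(q_m,f_m)=c$ and $v=v_mw_m$.*

**Proof** Suppose that $u_k,v_k,q_k$ have been constructed, with $v_k$ a prefix of $v$. By Lemma 4, the remainder of $v$ leads to a leaf of $M_{q_k}(u_k^{-1}s)$. It therefore starts with a path $w_k$ to a leaf of $rhs(q_k,f_k)$. If this leaf is a constant, we stop. Otherwise it is a call, which determines the next tuple. Each tuple descends one level in $s$, so $m<|s|$. ■

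We call this sequence the *trace* of $(s,v)$, and its tuples *segments*. The *type* of segment $k$ is $(q_k,f_k,w_k)$. A type designates a leaf of a right-hand side, so there are at most $n$ types. Since $|w_k|<n$, the path $v$ has at most $n|s|$ prefixes.

## 4. Domains and their Residuals

**Definition 6** Consider the nonempty residuals $u^{-1}D$ with $|u|\le\ell$. Let $\rho_D(\ell)$ be their number. Let $h_D(\ell)$ be the length of a longest sequence of them in which no residual is contained in the union of the earlier ones.

Clearly $h_D\le\rho_D$. If these residuals are all unions of sets from a family of $m$ sets, then $h_D(\ell)\le m$ and $\rho_D(\ell)\le 2^m$.

Boiret et al. (2016) remark that having finitely many residuals characterizes regular tree languages. Only the direction that they use is true: the language $\{f(t,t)\mid t\in\mathcal T_F\}$ has two nonempty residuals and is not regular. A residual forgets everything beside the path, so it is insensitive to many dependencies between disjoint subtrees. This gap is our starting point.

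**Example 2** The domain $D_{cat}$ has three nonempty residuals: all catalogues, all articles and all values. Indeed, the rest of a list can always be filled with fresh names.

Now consider an input path that enters the first identifier and reads a prefix $w$ of it. If the remaining value is $x$, then the first output name is $(wx)^R$. The functions $x\mapsto(wx)^R$ are pairwise distinct. In the terminology of Boiret et al., $\tau_{cat}$ has infinitely many residuals at semantically aligned pairs. So their Theorem 10 does not extend to this domain.

Our first bound covers regular domains, and domains produced by an earlier transformation.

**Proposition 7** *Let $L$ be recognized by a nondeterministic tree automaton with $m$ states. Then $h_L\le m$. If $D$ is the image of $L$ under a DTop $M'$ of size $n'$ that is defined on $L$, then $h_D\le mn'$. Both languages have finitely many residuals.*

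**Proof** Write $L_r$ for the language of state $r$. A subtree labeled $r$ in an accepting run can be replaced by any tree of $L_r$. So each residual of $L$ is a union of sets $L_r$.

Next, every node of an output of $M'$ lies at a path $vw$ such that $u\sim_q v$, the input has some label $f$ at $u$, and $rhs(q,f)\models w$. Replace the input subtree at $u$ as before, keeping its root $f$, and apply Lemma 4. This shows that each residual of $D$ is a union of sets
$$\{w^{-1}M'_q(t)\mid t\in L_r\text{ has root }f\}.$$
There are at most $mn'$ such sets. ■

We now turn to integrity constraints. Let $F$ consist of *element symbols* together with $a,b,\dashv$, and let $V$ be the set of values.

A *schema* $A$ is a top-down tree automaton with rules $r\to f(r_1,\dots,r_k)$. Here $f$ is an element symbol, and each $r_i$ is either a state or the keyword $val$, which accepts all of $V$. The schema is *path-closed* if it has one initial state and at most one rule for each $r$ and $f$. An *edge* of $A$ is a rule together with an index $i$ such that $r_i$ is a state.

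Each node labeled by an element symbol $f$ gives a *fact* $f(y_1,\dots,y_k)$, where $y_i$ is its $i$-th subtree if that subtree is a value, and a blank otherwise. Let $db(s)$ be the multiset of facts of $s$. A *relational constraint* is any set $C$ of finite multisets of facts that is invariant under permutations of $V$. Examples are keys, foreign keys, functional dependencies, cardinality conditions, and all their Boolean combinations. We set
$$D(A,C)=\{s\in L(A)\mid db(s)\in C\}.$$

The next proof counts occurrences of element types, as Fan and Libkin (2002) do to decide consistency of unary keys and foreign keys.

**Proposition 8** *Let $A$ have $m$ states and $e$ edges, let $C$ be any relational constraint, and let $D=D(A,C)$. Then $h_D(\ell)\le m(\ell+1)^e+1$. If $A$ is path-closed, the same bound holds for $\rho_D(\ell)$.*

**Proof** Suppose that $u^{-1}s$ is a value $x$ for some $s\in D$. Then it is a suffix of a maximal value $wx$ of $s$. For any other value $x'$, exchange the maximal values $wx$ and $wx'$ throughout $s$. The result is in $D$ and has $x'$ at $u$. Hence $u^{-1}D\cap V$ is either $\emptyset$ or $V$.

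For the other trees of $u^{-1}D$, consider a run of $A$ along $u$. This is a sequence of consecutive edges that starts in an initial state and spells $u$. Let $r$ be its last state and $\mu$ its multiset of edges.

To build a document around this run, we choose for each edge the siblings of the child on the path. These choices are independent. Each contributes the fact of the parent and the facts of the siblings, and the set of possible contributions depends only on the edge. So the set $B_\mu$ of possible multisets of facts outside the subtree at $u$ depends only on $\mu$.

It follows that $u^{-1}D\setminus V$ is the union, over the runs along $u$, of the sets
$$K_{r,\mu}=\{t\in L_r\mid \beta+db(t)\in C\text{ for some }\beta\in B_\mu\}.$$
For $|u|\le\ell$ there are at most $m(\ell+1)^e$ such sets. Together with $V$, they give the bound on $h_D$.

If $A$ is path-closed, there is at most one run along $u$, and when there is one, $u^{-1}D$ contains no value. So each nonempty residual is $V$ or a single set $K_{r,\mu}$. ■

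## 5. Equational Transducers

A DTop must commit to one source for each piece of output. Our hypotheses may name several sources, and assert that they agree.

**Definition 9** An *equational transducer* $H$ has a finite set of states $P$, an initial state $p_0$, and a set of *links* of the forms
$$down(p,f,i,p'),\qquad write(p,f,gj,p'),\qquad leaf(p,f,c).$$
Here $p,p'\in P$, $f\in F$, $1\le i\le\mathrm{rank}(f)$, $gj$ is a step over $G$, and $c$ is a constant of $G$. In a *guarded* transducer, each state comes with a set of trees that it *admits*. Otherwise every state admits every tree.

On an input $s$, a *configuration* is a pair $(p,z)$ with $p\in P$ and $s\models z$. It has an unknown $X_{p,z}$, which stands for an output tree. The configuration $(p_0,\varepsilon)$ is reached. Whenever $(p,z)$ is reached and $z^{-1}s=t=f(t_1,\dots,t_k)$, all of the following links apply.

| Link | Condition | Reaches | Equation |
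|---|---|---|---|
| $down(p,f,i,p')$ | $p'$ admits $t_i$ | $(p',z\,fi)$ | $X_{p,z}=X_{p',z\,fi}$ |
| $write(p,f,gj,p')$ | $p'$ admits $t$ | $(p',z)$ | $X_{p,z}=g(\dots,X_{p',z},\dots)$ |
| $leaf(p,f,c)$ | none | nothing | $X_{p,z}=c$ |

In the second equation, $X_{p',z}$ is the $j$-th argument, and the other arguments are fresh unknowns.

Let $E_H(s)$ be the resulting system. If it is unifiable, let $\theta$ be a most general unifier and put $out_H(s)=\theta(X_{p_0,\varepsilon})$. If this term contains no unknown, it is the output $H(s)$. In all other cases $H(s)$ is undefined.

The system has $O(|H|\,|s|)$ equations. So a DAG for $out_H(s)$ is computable in polynomial time (Paterson and Wegman, 1978), counting each guard test as one step.

A *run* on $s$ is a sequence of consecutive link applications that starts at $(p_0,\varepsilon)$ and ends with a leaf link. It *writes* the concatenation of the steps $gj$ of its write links.

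**Lemma 10** *If $E_H(s)$ is unifiable and some run on $s$ writes $v$, then $v$ leads to a constant in $out_H(s)$.*

**Proof** Suppose that a prefix of the run reaches $(p,z)$ after writing $v'$. By induction on this prefix, the equations give $out_H(s)\models v'$ and $v'^{-1}out_H(s)=\theta(X_{p,z})$. The last equation of the run makes this subterm a constant. ■

## 6. Learning from Queries

A teacher for $\tau$ answers two kinds of queries. It may choose freely among the correct answers.

- An *equivalence query* presents a hypothesis. If it agrees with $\tau$ on $D$, the teacher accepts it and learning stops. Otherwise the teacher returns an example on which it fails.
- A *completion query* presents a path $u$ and a tree $t$. The teacher returns an example $(s,\tau(s))$ with $u^{-1}s=t$, or reports that there is none.

The completion query $(\varepsilon,t)$ is the usual membership query, which asks for $\tau(t)$. Conversely, a learner that can construct suitable documents $s$ by itself needs only membership queries. For catalogues, this amounts to filling a list with fresh names.

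### The Algorithm

The states of the learner are pairs $(u,v)$ of an input path and an output path. It starts with $P=\{p_0\}$, where $p_0=(\varepsilon,\varepsilon)$, and with an empty set of banned links. Its hypothesis $H$ always consists of *all* links over $P$ that are not banned.

There are two versions. The *blind* learner knows nothing about $D$ and uses no guards. The *guarded* learner can test whether $t\in u^{-1}D$, and its state $(u,v)$ admits exactly the trees of $u^{-1}D$.

Each round starts with an equivalence query for $H$. A counterexample $(s,\tau(s))$ is processed as follows.

1. **Fill a table.** For every $p=(u,v)\in P$ and every subtree $t$ of $s$, ask the completion query $(u,t)$. If the answer is $(s',\tau(s'))$ and $\tau(s')\models v$, set $T(p,t)=v^{-1}\tau(s')$. Otherwise set $T(p,t)=\bot$.

2. **Test the links.** A subtree $t=f(t_1,\dots,t_k)$ of $s$ with $T(p,t)=y\ne\bot$ *refutes*:
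   - $down(p,f,i,p')$, if $p'$ admits $t_i$ and $T(p',t_i)\ne y$;
   - $write(p,f,gj,p')$, if $p'$ admits $t$, and either $y\not\models gj$ or $T(p',t)\ne(gj)^{-1}y$;
   - $leaf(p,f,c)$, if $y\ne c$.

   If some links of $H$ are refuted, ban them and end the round.

3. **Grow.** Otherwise, take the path to the leftmost unknown in $out_H(s)$. Extend it, along first children, to a path $v$ to a leaf of $\tau(s)$. Add to $P$ all pairs $(u,v')$ such that $s\models u$ and $v'$ is a prefix of $v$.

**Example 3** For $\tau_{cat}$, a growth step may create both $p=(cons1\,art1,\ cons1)$ and $p'=(cons1\,art2,\ cons1)$. They read the identifier and the name, respectively. If a later counterexample contains the value $ab$, then $T(p,ab)=ba$ and $T(p',ab)=ab$. The links by which $p$ would copy an initial $a$ are refuted. The learner never has to decide whether the name could be recovered from $p$ in some other way.

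**Theorem 11** *Let $(M,D)$ be any DTopI, with $M$ of size $n$.*

1. *As long as all counterexamples have inputs of size at most $\ell$, the blind learner performs $O(n^4\ell^4\rho_D(\ell)^2)$ rounds. The total size of its queries is polynomial in $n$, $\ell$ and $\rho_D(\ell)$. Its running time is polynomial in these parameters and in the size of the answers.*
2. *If $D$ has finitely many residuals, it stops with a hypothesis that agrees with $\tau$ on $D$.*

*The same holds for the guarded learner with $h_D$ in place of $\rho_D$, counting each guard test as one step.*

The proof needs two lemmas. The first shows that step 3 is well defined and finds a branch that $H$ does not explain.

**Lemma 12** *If a round reaches step 3, then $E_H(s)$ is unifiable, $\tau(s)$ is an instance of $out_H(s)$, and $out_H(s)$ contains an unknown. No run of $H$ on $s$ writes the chosen path $v$.*

**Proof** The only completion of $(\varepsilon,s)$ is $s$ itself, so $T(p_0,s)=\tau(s)$. Suppose that $(p,z)$ is reached and $T(p,z^{-1}s)\ne\bot$. No link that applies there is refuted. Hence the table entry of any configuration reached by such a link is also different from $\bot$. Moreover, the table entries satisfy the equation of the link, for suitable values of its fresh unknowns.

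By induction on reachability, the assignment $X_{p,z}\mapsto T(p,z^{-1}s)$ extends to a solution of $E_H(s)$. So the system is unifiable, and $\tau(s)$ is an instance of $out_H(s)$. If $out_H(s)$ had no unknown, we would have $H(s)=\tau(s)$, but $s$ is a counterexample.

Finally, a prefix of $v$ leads to an unknown in $out_H(s)$. By Lemma 10, no run writes $v$. ■

Most states in $P$ have no relation to the target, and their table entries may depend on the choices of the teacher. We measure progress on the other states. Consider segment $k$ of the trace of $(s,v)$. A *witness* for it is a pair $(u',v')$ such that:

- **(W1)** $u'\sim_{q_k}v'$, and $(u',v'w)\in P$ for all prefixes $w$ of $w_k$;
- **(W2)** $u'^{-1}D=u_k^{-1}D$ for the blind learner, or $u_k^{-1}s\in u'^{-1}D$ for the guarded learner.

**Lemma 13** *If every segment of the trace of $(s,v)$ has a witness, then some run of the current hypothesis on $s$ writes $v$.*

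**Proof** Choose a witness $(u'_k,v'_k)$ for each segment. For each prefix $w$ of $w_k$, put $p_{k,w}=(u'_k,v'_kw)$. Since $q_0$ occurs in no right-hand side, only $(\varepsilon,\varepsilon)$ is aligned in $q_0$. Thus $p_{0,\varepsilon}=p_0$. Consider the links

- (a) $write(p_{k,w},f_k,gj,p_{k,wgj})$, for each $k$ and each prefix $w\,gj$ of $w_k$;
- (b) $down(p_{k,w_k},f_k,i_k,p_{k+1,\varepsilon})$, for $k<m$;
- (c) $leaf(p_{m,w_m},f_m,c)$.

By (W2), each $p_{k,w}$ admits $u_k^{-1}s$. So these links form a run on $s$ that writes $v$. It remains to show that none of them can be refuted in any round.

Suppose that a tree $t$ refutes one of these links, leaving a state $p_{k,w}$. Then $t$ has root $f_k$. Its table entry is not $\bot$, so $t\in (u'_k)^{-1}D$. By Lemma 4, whatever completions the teacher chose,
$$T(p_{k,w'},t)=w'^{-1}M_{q_k}(t)\quad\text{for all prefixes }w'\text{ of }w_k.\tag{1}$$
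The tree $M_{q_k}(t)$ is $rhs(q_k,f_k)$ with its calls replaced. So (1) excludes a refutation of (a) or (c).

For (b), let $t'$ be the $i_k$-th subtree of $t$. By (1), $T(p_{k,w_k},t)=M_{q_{k+1}}(t')$. We claim that $t'\in(u'_{k+1})^{-1}D$. For the guarded learner, this is part of the definition of refutation. For the blind learner, (W2) gives
$$t'\in(f_ki_k)^{-1}\big((u'_k)^{-1}D\big)=(f_ki_k)^{-1}(u_k^{-1}D)=u_{k+1}^{-1}D=(u'_{k+1})^{-1}D.$$
Lemma 4 now yields $T(p_{k+1,\varepsilon},t')=M_{q_{k+1}}(t')$. The two entries agree, so (b) is not refuted either. ■

**Proof of Theorem 11** In each growth round, Lemmas 12 and 13 show that some segment of the trace of $(s,v)$ has no witness. Charge the round to one such segment, say segment $k$. From the end of this round on, the pair $(u_k,v_k)$ satisfies (W1) for every segment of the same type.

For the blind learner, the segments charged with a given type therefore have pairwise distinct residuals $u_k^{-1}D$. For the guarded learner, each of these residuals contains a tree, namely $u_k^{-1}s$, that lies in none of the earlier ones. Write $r$ for $\rho_D(\ell)$ or $h_D(\ell)$, respectively. There are at most $n$ types, and hence at most $nr$ growth rounds.

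A growth round adds at most $\ell\cdot n\ell$ states, so $|P|\le 1+n^2\ell^2r$. There are $O(|P|^2)$ links over $P$, and every other round with a counterexample bans a new one. This bounds the number of rounds. A round asks at most $|P|\ell$ completion queries, each of size $O(\ell)$, and its computations take polynomial time on DAGs.

If $D$ has finitely many residuals, the number of growth rounds is bounded independently of $\ell$. After the last one, only finitely many links remain to be banned. ■

### Applications

Call a learner *polynomial* if its hypotheses can be evaluated in polynomial time and the following holds at every moment. The total size of its queries is polynomial in the size of the target and of the largest counterexample input so far. Its running time is polynomial in these and in the size of the answers.

**Corollary 14** *For every fixed path-closed schema $A$, the blind learner is polynomial on the domains $D(A,C)$, with a polynomial that does not depend on the relational constraint $C$. On regular domains given by nondeterministic tree automata, the guarded learner is polynomial, including in the size of the automaton.*

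**Proof** Combine Theorem 11 with Propositions 7 and 8. For a regular domain, $t\in u^{-1}D$ is tested in polynomial time: trim the automaton, compute the states reachable along $u$, and check whether one of them accepts $t$. ■

When $\rho_D$ is unbounded, the teacher may go on returning larger and larger counterexamples. If it returns smallest ones, Corollary 14 gives correctness up to any size $\ell$ after polynomially many queries.

Non-regular domains also let us treat targets that are not finite-state. Call a function $\lambda:\mathcal T_F\to\mathcal T_F$ *tame* if:

- it is computable in polynomial time;
- its range has finitely many residuals;
- given $u$ and $t$, one can find in polynomial time a tree $r$ with $u^{-1}\lambda(r)=t$, or report that there is none.

Every bijection computable in polynomial time in both directions is tame. So are lexicographic sorting and duplicate removal on lists of values, with all other trees mapped to $nil$. Their ranges have two nonempty residuals, the range itself and $V$. Preimages are obtained by padding a list with empty values or with fresh values, respectively.

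A *DTop with built-ins* $\lambda_1,\dots,\lambda_d$ has outer and inner states. Inner states have ordinary rules and call only inner states. The axiom and the rules of outer states may contain calls $q\langle x_i\rangle$ with $q$ outer, and calls $q\langle\lambda_j(x_i)\rangle$ with $q$ inner. The latter run $q$ on the image of the subtree under $\lambda_j$.

**Corollary 15** *Fix tame functions $\lambda_1,\dots,\lambda_d$. The total transformations defined by DTops with these built-ins have a polynomial learner that always stops and uses only membership and equivalence queries.*

**Proof** Let $@$ be a new symbol of rank $d+1$. For $t=f(t_1,\dots,t_k)$, define
$$\eta(t)=@\big(f(\eta(t_1),\dots,\eta(t_k)),\lambda_1(t),\dots,\lambda_d(t)\big).$$
This expansion is computable in polynomial time. Put $D=\eta(\mathcal T_F)$.

The target is simulated on $\eta(s)$ by an ordinary DTop of polynomial size. A call $q\langle x_i\rangle$ to an outer state passes through the next $@$ to its first child. A call $q\langle\lambda_j(x_i)\rangle$ passes to child $j+1$.

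A path of $D$ has the form $u_0$, $u_0\,@1$ or $u_0\,@(j+1)\,u'$, where $u_0$ is a sequence of blocks $@1\,fi$. The residuals are $D$, $(@1)^{-1}D$ and $u'^{-1}\lambda_j(\mathcal T_F)$, respectively. So there are finitely many.

Run the blind learner on $D$. Submit each hypothesis $H$ as $H\circ\eta$, and expand the counterexamples. To answer a completion query $(u,t)$, find a tree $r$ such that $\eta(r)$ has $t$ at the part of $u$ after $u_0$. In the first two cases, decode $r$ from $t$ and check it. In the third, use tameness. Place $r$ at the path described by $u_0$, fill the siblings with a constant, and ask a membership query. Theorem 11 concludes. ■

## 7. Learning from Examples

We now dispense with the teacher and work in the setting of Gold (1978). The learner receives only a sample. In particular, it sees no tree outside $D$. We simulate queries on the sample, in the spirit of Goldman and Mathias (1996).

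**Theorem 16** *There is an algorithm $learn$, independent of the domain, with the following properties for every DTopI $(M,D)$ with $M$ of size $n$.*

1. *On every sample $S$ it runs in time polynomial in $n$ and the size of $S$. It returns a hypothesis that is consistent with $S$ and can be evaluated in polynomial time. If outputs are written as trees, the time is polynomial in the size of $S$ alone.*
2. *For every $\ell$ there is a sample $char_\ell(\tau)$, with a number of examples polynomial in $n$, $\ell$ and $\rho_D(\ell)$, such that for all samples $S\supseteq char_\ell(\tau)$, $learn(S)$ agrees with $\tau$ on all $s\in D$ with $|s|\le\ell$.*
3. *If $D$ has finitely many residuals and $\ell$ is large enough, then $learn(S)$ is the same for all samples $S\supseteq char_\ell(\tau)$, and it agrees with $\tau$ on all of $D$.*

**Proof** Order the input trees by size, and then lexicographically. The *least teacher* of a partial function answers every query with the least possible input.

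A sample $S$ is itself the transformation of a DTopI, namely $(M,dom(S))$, and its least teacher is computable in polynomial time. Run the blind learner against this teacher. Since $dom(S)$ has at most as many nonempty residuals as nodes, Theorem 11 shows that the run stops in time polynomial in $n$ and the size of $S$. Moreover, no pair $(s,v)$ occurs in two growth rounds, because after the first one all its segments have witnesses. So if outputs are written as trees, the number of growth rounds and the length of the paths $v$ are bounded by the size of $S$.

Let $H_1,\dots,H_k$ be the hypotheses of this run, and $s_1,\dots,s_{k-1}$ the inputs of its counterexamples. The result $learn(S)$ is this list. On input $s$ it applies the first $H_i$ with $s<s_i$, or $H_k$ if there is none. Since $s_i$ is the least error of $H_i$ in $S$, the result is consistent with $S$. This proves (1).

For (2), run the blind learner against the least teacher of $\tau$. Let $j$ be the first round in which the teacher accepts, or returns a counterexample with input larger than $\ell$. Let $char_\ell(\tau)$ consist of all examples returned, to queries of either kind, before round $j$. Theorem 11 shows that $j$ exists and bounds the number of these examples.

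Let $S\supseteq char_\ell(\tau)$ be a sample. By induction on the queries, the least teachers of $S$ and of $\tau$ give the same answers before round $j$. Indeed, an answer that is least in $\tau$ and belongs to $S$ is least in $S$, and a completion that does not exist in $\tau$ does not exist in $S$.

So both runs produce the same $H_1,\dots,H_j$. The hypothesis $H_j$ has no error of size at most $\ell$ in $D$. Hence the teacher of $S$ either accepts it or returns a larger counterexample. On $s\in D$ with $|s|\le\ell$, the list therefore selects some $H_i$ with $i\le j$. If $i=j$, the output is correct. If $i<j$, then $s$ precedes the least error of $H_i$ in $D$, and the output is correct too.

For (3), the run against the least teacher of $\tau$ is finite by Theorem 11. Take $\ell$ at least as large as all its counterexample inputs. Then the run on $S$ coincides with it entirely. ■

## 8. Lower Bounds

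We first show that equational transducers cannot be replaced by DTops as hypotheses, even on small regular domains. The first part uses the adversary argument for singleton concepts of Angluin (1988).

**Theorem 17** *For every $k\ge2$, the following bounds hold for targets of size $O(k)$, on finite domains that have $O(k)$ residuals, tree automata with $O(k)$ states, and only trees of size $2k+1$.*

1. *A deterministic query learner whose hypotheses are DTopIs needs at least $2^k$ queries on some target, even if it knows the domain.*
2. *A learner from samples that returns DTopIs, and is not given the domain, needs a characteristic sample with at least $(2^k-1)/2$ examples on some target.*

**Proof** We use a binary symbol $g$ and constants $0,1$. For $\pi\in\{1,2\}^k$ and bits $y,z$, define a tree $c(\pi,y,z)$ as follows. The proper prefixes of $\pi$ are labeled $g$, the node $\pi$ is a leaf $y$, and the $k$ siblings along $\pi$ are leaves $z$. Let $C_k$ be the set of these trees. The majority of the leaves of $c(\pi,y,z)$ are labeled $z$, which defines a function $maj$ on $C_k$. If $y\ne z$, we say that the tree *deviates at* $\pi$. A tree deviates at no more than one position.

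Let $M_\sigma$ be the DTop that follows $\sigma\in\{1,2\}^k$ until it meets a leaf, and outputs this leaf. It agrees with $maj$ except on the two trees that deviate at $\sigma$. Let $C_k^\sigma$ be $C_k$ without these two trees.

A residual of $C_k$ depends only on the length of the path. Those of $C_k^\sigma$ are the same, except along prefixes of $\sigma$. An automaton for either language guesses $z$ and $\pi$, counts the depth, and remembers whether $\pi$ has left $\sigma$. So the domains are as stated.

*No DTop computes $maj$ on $C_k$.* Given a DTop, start in its initial state. While $rhs(q,g)$ is a single call $q'\langle x_i\rangle$, record $i$ and move to $q'$, for at most $k$ steps. Extend the recorded word to some $\pi$ of length $k$. The trees $c(\pi,0,0)$ and $c(\pi,0,1)$ have the same labels along $\pi$. So their outputs, if both are defined, have the same root. But $maj$ distinguishes them.

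For (1), take the targets $(M_\sigma,C_k)$, and answer all queries as a teacher for $maj$ would. By the previous paragraph, every equivalence query has a counterexample. Each answer is correct for all but at most one $\sigma$. After $2^k-1$ queries, some target is still consistent with all answers, and no hypothesis has been accepted.

For (2), take the targets $(M_\sigma,C_k^\sigma)$, which are all restrictions of $maj$. Let $S_\sigma$ be their characteristic samples, and let $\sigma\ne\pi$. Suppose that no input of $S_\sigma$ deviates at $\pi$, and no input of $S_\pi$ deviates at $\sigma$. Then $S_\sigma\cup S_\pi$ is a sample of both targets. On it, the learner must return a DTopI that agrees with $maj$ on $C_k^\sigma\cup C_k^\pi=C_k$, which is impossible. Each unordered pair $\{\sigma,\pi\}$ thus accounts for its own element of $S_\sigma$ or $S_\pi$. Hence $\sum_\sigma|S_\sigma|\ge\binom{2^k}{2}$. ■

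In contrast, $maj$ is computed on $C_k$ by an equational transducer with the four links $down(p_0,g,1,p)$, $down(p_0,g,2,p)$, $leaf(p,0,0)$ and $leaf(p,1,1)$.

We next consider targets with regular look-ahead (Engelfriet, 1977). Already with one state, they include the Boolean functions computed by deterministic bottom-up tree automata.

We use the following result of Angluin and Kharitonov (1995). Assume that one of these problems is intractable: inverting RSA, factoring Blum integers, or recognizing quadratic residues modulo a composite. Then Boolean formulas are not *polynomially predictable with membership queries*. That is, no polynomial-time algorithm can predict an unknown formula with small error on every distribution, given a size bound, random labeled assignments and membership queries.

Our reduction repeats an assignment many times, as in Pitt and Warmuth (1990). The new point is that a key constraint suffices to enforce the repetition.

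**Theorem 18** *Under any of these assumptions, the following targets have no polynomial learner, whatever its hypothesis class and even if it knows the domain:*

1. *DTops with regular look-ahead on the domain $K$ of lists of pairwise distinct values, which has two nonempty residuals;*
2. *DTops on the monadic domain $\{(w\#)^m\mid w\in\{a,b\}^*,\ m\ge0\}$.*

**Proof** Let $\varphi$ be a formula over $k$ variables with at most $m$ leaves, with negations pushed to the leaves. In its left-to-right short-circuit evaluation, the value of the current leaf determines either the result or a later leaf to examine. So a finite automaton of polynomial size can evaluate $\varphi$ by reading the assignment $m$ times. In pass $i$ it examines leaf $i$, if that leaf is the current one.

For (1), fix distinct values $[i,j,\beta]$ of logarithmic length, for $0\le i\le m$, $1\le j\le k$ and $\beta\in\{0,1\}$. Given an $m\times k$ bit matrix $B=(\beta_{ij})$, let $s_B$ be the list that contains, for each entry, the two consecutive values
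$$[i-1,\ j,\ 1-\beta_{ij}],\qquad [i,\ j,\ \beta_{ij}].$$
The entries are arranged so that a bottom-up automaton meets them row by row.

The only possible duplicates in $s_B$ are $[i,j,\beta_{ij}]$ and $[i,j,1-\beta_{i+1,j}]$, for $1\le i<m$. These differ exactly when $\beta_{ij}=\beta_{i+1,j}$. Thus $s_B\in K$ if and only if all rows of $B$ are equal. Write $s_\alpha$ for the list whose rows all equal the assignment $\alpha$.

A deterministic bottom-up automaton of polynomial size can check that its input has the form $s_B$, and run the evaluation above on the rows of $B$. On $K$, it accepts exactly the lists $s_\alpha$ such that $\alpha$ satisfies $\varphi$. Take its characteristic function as the target.

Given a polynomial learner, we simulate its teacher. A completion in $K$, when one exists, is built in polynomial time by padding with fresh values. Its image is $0$ unless it is some $s_\alpha$, in which case one membership query to $\varphi$ gives the image. An equivalence query is replaced, as in Angluin (1987), by testing the hypothesis on $s_\alpha$ for polynomially many random labeled assignments $\alpha$.

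All counterexamples have polynomial size, so the simulation takes polynomial time. With high probability it ends with a hypothesis $H$ such that $\alpha\mapsto H(s_\alpha)$ predicts $\varphi$ with small error. This contradicts the cited result.

For (2), encode $\alpha$ by a word $w$ of length $k$, and take $s_\alpha=(w\#)^m$. A DTop of polynomial size checks the number and length of the blocks and runs the evaluation. A completion query $(u,t)$ has only one candidate answer, namely $u$ followed by $t$. The rest of the simulation is unchanged. ■

Part (2) shows that the dependence on $\rho_D$ cannot simply be dropped from Theorem 11.

## 9. Conclusions

DTops can be learned efficiently without knowing their domain, provided that the domain has polynomially many residuals and that equational hypotheses are allowed. Correctness is guaranteed up to any chosen input size, and eventually on the whole domain when it has finitely many residuals. No normal form of the target is needed, and the redundancy of the data may be arbitrary.

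This also bears on the two directions proposed by Boiret et al. (2016). Polynomial query learning on regular domains is possible, but not with DTopI hypotheses. And under standard cryptographic assumptions, the tolerance of DTops to integrity constraints does not extend to regular look-ahead.

Two questions remain. Can a learner that does not know the domain be polynomial in $h_D$ rather than $\rho_D$? By Proposition 8, this would cover unknown constraints over every fixed regular schema. And can the number of examples be made independent of the input size $\ell$, for some hypothesis class with efficient evaluation?
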